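# The Price of Non-Euclidean Geometry in Push-Sum Distributed Dual Averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*— Push-sum distributed dual averaging (PS-DDA) allows an arbitrary norm and proximal function, and its guarantee is expressed through a spectral gap. We show that, in this generality, the gap does not capture the effect of the network. On bounded-degree regular expanders with $n$ nodes and logarithmic girth, and for every sufficiently long horizon $T$, we construct an $\ell_\infty$ problem and a proximal function for which every node has error $\Omega(\sqrt{\log n/T})$. This holds for all non-increasing step sizes, even if the outputs are afterwards averaged exactly. On the same networks, Euclidean and entropic proximal functions give node-averaged error $O(1/\sqrt T)$. We also prove matching upper bounds. For a fixed column stochastic protocol with self-weights at least $1/2$, gap $\gamma$ and mean reciprocal stationary weight $\kappa$, the leading term of the node-averaged error is $O(\sqrt{(\kappa+\log n)/(\gamma T)})$. This order is optimal for PS-DDA in terms of these parameters. On hypercubes the logarithm is unnecessary in every geometry.**

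## I. Introduction

Distributed dual averaging (DDA) [2] minimizes an average of convex functions held by the nodes of a network. Tsianos, Lawlor and Rabbat [1] combined it with push-sum consensus [3], so that it runs with one directional communication and column stochastic weights. Both algorithms let the user choose a norm and a proximal function suited to the constraint set. In both analyses this choice enters only through a Lipschitz constant $L$ and a radius $R$.

It is convenient to write such guarantees as $O(RL\sqrt{N/T})$ and to call $N$ the *network factor*. It multiplies the number of iterations needed for a given accuracy. The factor in [1] has order $n/(c\sqrt{\pi^*}\gamma)$, where $c$ is a lower bound on the push-sum weights, $\pi^*$ is the smallest stationary probability and $\gamma$ is a spectral gap. Tightening it is left there as future work.

We determine how far it can be tightened, and find that the answer depends on the geometry. Consider lazy protocols, measure the error averaged over the nodes, and let $\kappa\le 1/c$ be the mean reciprocal stationary weight. The best factor in terms of $n,\kappa,\gamma$ has order
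$$\frac{\kappa+\log n}{\gamma}\quad\text{for general proximal functions},\qquad \frac{\kappa}{\gamma}\quad\text{in Euclidean geometry}.$$
The second upper bound also holds for the entropy and the matrix entropy.

The main contribution is the example that forces the logarithm. On an expander, the dual variable of a node gives extra weight to subgradients generated within about $\log n$ hops. These come from many different nodes, and in Euclidean space their net effect is small at most nodes. We construct a proximal function that detects them. Each node then moves to a point that suits its own neighbourhood, and there its subgradient has the wrong sign in one remaining coordinate. All nodes make the same error in that coordinate, so averaging their outputs does not help.

For doubly stochastic protocols, [2] proves a factor $\log^2(T\sqrt n)/\gamma$ in any norm, and a lower bound of order $1/\gamma$ on the time to reach constant accuracy. Euclidean bounds without the logarithm are known [4], and the Euclidean push-sum method is analyzed in [5]. Lower bounds for broad classes of Euclidean methods appear in [6] and, for smooth problems on digraphs, in [7]. Other work explains why the gap can be pessimistic [8], [9], or studies regularity conditions on the mirror map [10]. We know of no earlier lower bound that separates proximal functions by their network factor in DDA or PS-DDA.

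Several tools come from other areas. That spectral gaps depend on the target geometry is the theme of [11], and logarithmic dependence on dimension occurs in [12]. We turn a martingale inequality into a strongly convex function by the method of Pisier [13], used for mirror descent in [14]. Our proof of that inequality adapts the chaining with randomized covers of [15], [16]. The hypercube bound uses random disjoint blocks of coordinates, as in [17].

Sections II and III review the algorithm and the network parameters. Section IV states the results and Section V gives examples. The lower and upper bounds are proved in Sections VI and VII, and Section VIII concludes. The Appendix proves the martingale inequality.

## II. Push-Sum Distributed Dual Averaging

A *problem* consists of the following data.

- A norm $\|\cdot\|$ on $\mathbb R^d$ and a closed convex set $\mathcal X$.
- A proximal function $\psi$ that is continuous, non-negative and $1$-strongly convex on $\mathcal X$.
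- Convex $L$-Lipschitz functions $h_1,\dots,h_n$, whose subgradients as used by the algorithm have dual norm at most $L$.

We assume that $f=\frac1n\sum_i h_i$ has a minimizer $x^*$ over $\mathcal X$ with $\psi(x^*)\le R^2$. In our lower bounds, all functions are defined on $\mathbb R^d$, $\psi$ is non-negative and $1$-strongly convex there, and $\psi(0)=0$, as required in [1].

Let $\Pi(z,a)=\arg\min_{x\in\mathcal X}\{\langle z,x\rangle+\psi(x)/a\}$. Given a column stochastic matrix $P$ and non-increasing step sizes $a(t)>0$, PS-DDA sets $w(t)=P^t\mathbf 1$ and $z_i(1)=0$, and for $t\ge1$ computes
$$x_i(t)=\Pi\Big(\frac{z_i(t)}{w_i(t)},a(t)\Big),\qquad z_i(t+1)=\sum_jp_{ij}z_j(t)+g_i(t), \tag{1}$$
where $g_i(t)\in\partial h_i(x_i(t))$. Our step sizes are indexed one unit later than in [1]. If $P$ is doubly stochastic, (1) is DDA. Node $j$ outputs $\hat x_j(T)=\frac1T\sum_{t=1}^Tx_j(t)$, and we write
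$$\mathrm{Err}(T)=\frac1n\sum_j f(\hat x_j(T))-f(x^*).$$
By convexity, $\mathrm{Err}(T)$ also bounds the error of the average of the outputs.

Put $\bar z(t)=\frac1n\sum_i z_i(t)$, $y(t)=\Pi(\bar z(t),a(t))$, $\delta_j(t)=\|x_j(t)-y(t)\|$ and $\delta(t)=\frac1n\sum_j\delta_j(t)$. Equations (29)–(40) of [1] give
$$f(\hat x_j(T))-f(x^*)\le\frac{R^2}{Ta(T)}+\frac1T\sum_{t=1}^T\Big(\frac{a(t)L^2}{2}+2L\delta(t)+L\delta_j(t)\Big). \tag{2}$$

We also use the convex function $\varphi_a(z)=\max_{x\in\mathcal X}\{-\langle z,x\rangle-\psi(x)/a\}$. For $x=\Pi(z,a)$ and $x'=\Pi(z',a)$, strong convexity gives the standard bounds $\|x-x'\|\le a\|z-z'\|_*$ and
$$\frac{\|x-x'\|^2}{2a}\le\varphi_a(z')-\varphi_a(z)+\langle z'-z,x\rangle\le\frac a2\|z'-z\|_*^2. \tag{3}$$

*Definition 1:* Let $0<\beta\le1$. The proximal function is *$\beta$-Hilbertian* if there is a map $\Psi$ from $\mathcal X$ into a Hilbert space such that $\|x-x'\|\le|\Psi(x)-\Psi(x')|$, and the left side of (3) can always be replaced by $\beta|\Psi(x)-\Psi(x')|^2/(2a)$.

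## III. Network Parameters

Throughout, $P$ is fixed, irreducible and *lazy*, meaning that $p_{ii}\ge1/2$ for all $i$. Let $\pi$ be its stationary distribution and $\pi^*=\min_i\pi_i$. The weights $w(t)$ are positive and converge geometrically to $n\pi$. Define
$$\mathcal E(u)=\frac12\sum_{i,j}p_{ij}\pi_j|u_i-u_j|^2,\qquad \gamma=\min_{u\text{ nonconstant}}\frac{\mathcal E(u)}{\mathrm{Var}_\pi(u)},\qquad \kappa=\frac1n\sum_i\frac1{n\pi_i}.$$
Thus $\gamma\in(0,1]$ is the gap of the additive reversibilization of $P$. It agrees with $1-\lambda_2$ in [1] up to a factor of two. Also $1\le\kappa\le1/(n\pi^*)\le1/c$, where $c=\inf_{i,t}w_i(t)$.

For Hilbert-valued $u$, write $\|u\|_\pi^2=\sum_i\pi_i|u_i|^2$. The Cauchy–Schwarz inequality gives
$$\frac1n\sum_i|u_i|\le\sqrt\kappa\,\|u\|_\pi. \tag{4}$$

The matrix $A$ with entries $p_{ij}\pi_j/\pi_i$ is row stochastic with stationary distribution $\pi$. By laziness, $2A-I$ is a contraction for $\|\cdot\|_\pi$. Hence $\|Au\|_\pi^2\le\langle u,Au\rangle_\pi=\|u\|_\pi^2-\mathcal E(u)$, and, as in [18],
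$$\|A^su-\mathbb E_\pi u\|_\pi\le\lambda^s\|u\|_\pi,\qquad\lambda=\sqrt{1-\gamma}\le1-\gamma/2. \tag{5}$$

## IV. Main Results

*Theorem 1:* Fix $\Delta\ge3$ and $\gamma_0\in(0,1]$. There are positive constants $b,b',\Gamma_0$, depending only on $\Delta$ and $\gamma_0$, with the following property. Let $G$ be a $\Delta$-regular graph with $n$ nodes and girth $\Gamma\ge\Gamma_0$, whose lazy simple random walk $Q$ has gap at least $\gamma_0$. Let $P=(1-p)I+pQ$ with $0<p\le1$, let $\gamma$ be the gap of $P$, and set $N=\Gamma/\gamma$.

For all $R,L>0$ and $T\ge2b'N$, there is a problem on $(\mathbb R^{n+1},\ell_\infty)$ such that, for every non-increasing step size sequence and every choice of subgradients,
$$f(x)-f(x^*)\ge bRL\sqrt{N/T}. \tag{6}$$
Here $x$ is any convex combination of the outputs $\hat x_j(T)$ and the iterates $x_j(t)$ with $b'N<t\le T$.

In particular, (6) holds at every node. The problem depends on $T$ but not on the step sizes.

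*Theorem 2:* Let $P$ be lazy, irreducible and column stochastic. With $a(t)=R/(L\sqrt{Nt})$,
$$\mathrm{Err}(T)\le53RL\sqrt{N/T}+K_P\,RL/T \tag{7}$$
in each of the following cases.

- **(a)** The problem is arbitrary and $N=(\kappa+\ln\min\{n,d\})/\gamma$.
- **(b)** The proximal function is $\beta$-Hilbertian and $N=\kappa/(\beta\gamma)$.
- **(c)** The problem is arbitrary, $P$ is the lazy simple random walk on $\{0,1\}^k$ with $k\ge2$, and $N=1/\gamma=k$.
- **(d)** The problem is arbitrary and $N=(1+\ln n)/(n\pi^*\gamma)$. In this case the bound holds for each node separately.

The constant $K_P$ depends only on $P$ and is zero when $P$ is doubly stochastic.

Part (d) uses the error criterion of [1]. It replaces $n/\sqrt{\pi^*}$ in the network factor by $1+\ln n$. The term $\kappa/\gamma$ in (a) and (b) is also necessary, by a simpler version of the construction in Theorem 1.

*Theorem 3:* Let $n\ge17$, $\bar\kappa\ge1$ and $0<\gamma\le1/2$. There is a lazy protocol on $n$ nodes, with gap $\gamma$ and $\kappa\le\bar\kappa$, for which the conclusion of Theorem 1 holds with $N=\bar\kappa/\gamma$ and absolute constants. The problem is on $(\mathbb R^n,\ell_2)$, with $\psi(x)=\|x\|_2^2/2$.

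## V. Examples

*Hilbertian proximal functions.* If the norm is Euclidean, every proximal function is $1$-Hilbertian, with $\Psi(x)=x$.

For the entropy on the simplex with the $\ell_1$ norm, the middle term of (3) is $\mathrm{KL}(x\|x')/a$. The scalar inequality $r\ln(r/s)-r+s\ge(\sqrt r-\sqrt s)^2$ gives $\mathrm{KL}(x\|x')\ge\|\sqrt x-\sqrt{x'}\|_2^2$. Moreover,
$$x-x'=\sqrt x(\sqrt x-\sqrt{x'})+(\sqrt x-\sqrt{x'})\sqrt{x'},$$
so $\|x-x'\|_1\le2\|\sqrt x-\sqrt{x'}\|_2$. The entropy is therefore $\frac12$-Hilbertian, with $\Psi(x)=2\sqrt x$.

The same holds for the von Neumann entropy on positive semidefinite matrices of unit trace, with the trace norm. One applies the scalar inequality to each pair of eigenvalues of $x$ and $x'$, weighted by the squared inner product of the eigenvectors.

*Ramanujan graphs.* There are infinitely many connected $6$-regular graphs with second adjacency eigenvalue at most $2\sqrt5$ and girth at least $\frac23\log_5n$ [19]. Their lazy walks have gap at least $1/8$. On these networks, all the proximal functions above have factor $O(1)$ by Theorem 2(b). The worst proximal function has factor $\Theta(\log n)$ by Theorems 1 and 2(a).

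*The optimal factor.* Let $n$ be the size of a sufficiently large graph in this family, and let $\bar\kappa\ge1$ and $0<\bar\gamma\le1/8$. Consider all lazy protocols on $n$ nodes with $\kappa\le\bar\kappa$ and $\gamma\ge\bar\gamma$. By Theorems 1–3, the worst factor for $\mathrm{Err}(T)$ as $T\to\infty$, with the best step sizes, is
$$\Theta\big((\bar\kappa+\log n)/\bar\gamma\big).$$
For Euclidean problems it is $\Theta(\bar\kappa/\bar\gamma)$.

*Hypercubes.* The lazy walk on $\{0,1\}^k$ has total variation mixing time of order $k\log k$, whereas Theorem 2(c) gives factor $O(k)$ in every geometry. So the worst factor over geometries can be much larger than the relaxation time, and it can also be much smaller than the mixing time.

## VI. Proofs of Theorems 1 and 3

### A. A proximal function for graphs of large girth

Let $\rho$ denote graph distance. For an integer $\Lambda\ge1$, define the symmetric matrix
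$$K(i,j)=\max\{0,1-\rho(i,j)/\Lambda\},$$
and let $K_j$ be its $j$th column.

*Lemma 1:* Suppose the girth exceeds $8\Lambda$. Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. Let the real numbers $\alpha_t$ and the nodes $k_t$ be functions of $\epsilon_1,\dots,\epsilon_{t-1}$. Then, for an absolute constant $C_0\ge1$,
$$\mathbb E\max_j\Big|\sum_t\epsilon_t\alpha_tK(k_t,j)\Big|\le C_0\Big(1+\mathbb E\sum_t\alpha_t^2\Big).$$

The proof is in the Appendix. It is essential that $C_0$ depends on neither $n$ nor $\Lambda$.

*Lemma 2:* Suppose the girth exceeds $8\Lambda$. There is a function $\psi_0:\mathbb R^n\to[0,\infty)$, $1$-strongly convex for $\ell_\infty$, with $\psi_0(0)=0$ and $\psi_0(K_j)\le B$ for all $j$. The constant $B$ is absolute.

*Proof:* Define
$$\phi(r)=\sup\ \mathbb E\Big[\Big\|K\Big(r+\sum_t\epsilon_t\alpha_te_{k_t}\Big)\Big\|_\infty-C_0\sum_t\alpha_t^2\Big],$$
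where the supremum is over all $m\ge0$ and all sequences as in Lemma 1. The function $\phi$ is even and convex, and Lemma 1 gives
$$\|Kr\|_\infty\le\phi(r)\le\|Kr\|_\infty+C_0.$$

Taking a first step $\pm\alpha e_k$ and continuing nearly optimally from each outcome shows that
$$\phi(r+\alpha e_k)+\phi(r-\alpha e_k)-2\phi(r)\le2C_0\alpha^2.$$
Every $h$ is a convex combination of the vectors $\pm\|h\|_1e_k$. Therefore $\phi_1=\phi+\frac12\|\cdot\|_2^2$ satisfies
$$\phi_1(r+h)+\phi_1(r-h)-2\phi_1(r)\le C_1\|h\|_1^2,\qquad C_1=2C_0+1.$$
For $x\in\partial\phi_1(r)$, it follows that $\phi_1(r+h)\le\phi_1(r)+\langle x,h\rangle+C_1\|h\|_1^2$. Thus $\phi_1$ is $2C_1$-smooth for $\ell_1$, and its conjugate $\phi_1^*$ is $1/(2C_1)$-strongly convex for $\ell_\infty$.

The conjugate is even, and it is finite because $\phi_1\ge\frac12\|\cdot\|_2^2$. It satisfies $\phi_1^*(K_j)\le0$ and $\phi_1^*(0)\ge-C_0$. Take $\psi_0=2C_1(\phi_1^*-\phi_1^*(0))$ and $B=2C_0C_1$. ∎

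### B. From local preferences to a common error

Let $U$ be a set of at least $n/2$ nodes. For $1\le r<t$, let $v_i(t,r)\in\mathbb R^U$ have entries $[P^{t-1-r}]_{ik}/w_i(t)$, $k\in U$. These are the coefficients of the subgradients $g_k(r)$ in $z_i(t)/w_i(t)$. Put $v_i(t)=\sum_{r=1}^{t-1}v_i(t,r)$, and fix $C=256$.

*Lemma 3:* Let the norm be $\ell_\infty$ or $\ell_2$, and let $\mathcal X_0\subset[0,1]^U$ be a polytope. Let $\psi_0\ge0$ be $1$-strongly convex, with $\psi_0(0)=0$ and $\psi_0\le B$ on $\mathcal X_0$, where $B\ge1$. Assume that some maximizer $\bar u$ of $\sum_ku_k$ on $\mathcal X_0$ has all entries at most $1/16$. Let $\tau\ge1$ and $t_0=\lceil\tau\rceil$, and assume the following for all $t>t_0$.

- **(H1)** For every node $i$, we have $\sum_{r\le t_0}\|v_i(t,r)\|_1\le C\tau$ and $t/C-C\tau\le\|v_i(t)\|_1\le t+C\tau$.
- **(H2)** For $i\in U$, every $u\in\mathcal X_0$ that maximizes $\langle v_i(t),\cdot\rangle$ on $\mathcal X_0$ to within $\tau/C$ has $u_i\ge1/4$.

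Then the conclusion of Theorem 1 holds for this norm, in dimension $|U|+1$, with $N=\tau$, $b'=3C^2$ and $b$ depending only on $B$.

*Proof:* Set
$$\theta=R\sqrt{\frac{\tau}{2BT}},\qquad\eta=\frac1{4C^2},\qquad a^*=\frac{8CB\theta}{L\tau}.$$
Write points as $x=(\theta u,Rs)$, and take
$$\mathcal X=\theta\mathcal X_0\times[-R,R],\qquad \psi(x)=\theta^2\psi_0(u)+R^2s^2/2.$$
This $\psi$ is $1$-strongly convex and is at most $R^2$ on $\mathcal X$. Let $h_i=0$ outside $U$. For $i\in U$, let
$$h_i(x)=\frac{L\theta}2\Big(-u_i+\eta\max\Big\{u_i-\frac18+\frac s{32},\,-\frac s{32}\Big\}\Big).$$

Every subgradient of this function has the form
$$\Big(-\frac L2\,q\,e_i,\ \frac{L\theta\eta}{64R}\,\sigma\Big),\qquad q\in[1-\eta,1],\quad\sigma\in[-1,1],$$
and so has dual norm at most $L$. Call node $i\in U$ *locked* when its own iterate has $u_i\ge1/4$. The first term of the maximum is then strictly larger, so $q=1-\eta$ and $\sigma=1$.

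Replacing each maximum by its second term gives a lower bound on $f$. This bound is minimized at $(u,s)=(\bar u,1)$, where it equals $f$. Hence
$$f(x)-f(x^*)\ge L\theta\eta(1-s)/128\qquad\text{on }\mathcal X. \tag{8}$$

We claim that all nodes of $U$ are locked at each time $t>t_0$ with $a(t)\ge a^*$. Since the steps are non-increasing, we may assume inductively that they were locked at times $t_0+1,\dots,t-1$. The first block of $z_i(t)/w_i(t)$ is then
$$-\frac L2\big((1-\eta)v_i(t)+v'\big),\qquad v'\ge0,\quad\|v'\|_1\le\eta C\tau.$$
The projection separates over the two blocks. Because $0\le\psi_0\le B$, its $u$ component maximizes $\langle(1-\eta)v_i(t)+v',\cdot\rangle$ to within $2B\theta/(La(t))\le\tau/(4C)$. Also $0\le\langle v',\cdot\rangle\le\tau/(4C)$ on $\mathcal X_0$. So this component maximizes $\langle v_i(t),\cdot\rangle$ to within $\tau/C$, and (H2) proves the claim.

At any node $i$, the $s$ component of $x_i(t)$ is the truncation to $[-1,1]$ of
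$$-\frac{a(t)L\theta\eta}{64R^2}\,S,\qquad S=\sum_{r<t}\langle v_i(t,r),\sigma(r)\rangle,$$
where $\sigma(r)$ lists the values of $\sigma$ at time $r$. Let $3C^2\tau<t\le T$.

- If $a(t)\ge a^*$, the claim and (H1) give $S\ge\|v_i(t)\|_1-2C\tau\ge0$. Hence $s\le0$.
- If $a(t)<a^*$, then $|S|\le2T$. Hence $s\le a^*L\theta\eta T/(32R^2)=1/(32C)$.

All these iterates therefore have $s\le1/2$. If $T\ge6C^2\tau$, every running average has $s\le3/4$. The inequality $s\le3/4$ is preserved by convex combinations, so (8) gives error at least $L\theta\eta/512$. ∎

### C. Proof of Theorem 1

Take $\Lambda=\lfloor\gamma_0\Gamma/(10\ln\Delta)\rfloor$, so that $\Lambda\le\Gamma/10$. We choose $\Gamma_0$ large enough that $\Lambda\ge256$ and the estimates below hold. Let $U$ contain all nodes, let $\psi_0$ come from Lemma 2, and put
$$\mathcal X_0=\mathrm{conv}\{0,K_1,\dots,K_n\},\qquad\tau=\Lambda/p.$$
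Since $p\gamma_0\le\gamma\le p$, the number $\tau$ lies between a positive constant times $\Gamma/\gamma$ and $\Gamma/\gamma$. It therefore suffices to verify the hypotheses of Lemma 3.

All balls of radius $\Lambda$ are isomorphic trees, so the columns of $K$ have a common mean $\bar k$. Each column has at most $\Delta^\Lambda\le e^{\gamma_0\Gamma/10}$ nonzero entries, while $n\ge2^{\Gamma/2-1}$. Thus $\bar k\le1/16$, and we may take $\bar u=\frac1n\sum_jK_j=\bar k\mathbf 1$. Condition (H1) holds because $\|v_i(t,r)\|_1=1$.

For (H2), expand the powers of $P$ to obtain
$$\langle v_i(t),K_j\rangle=\sum_{\nu\ge0}\omega_\nu[Q^\nu K]_{ij},\qquad\omega_\nu=\frac1p\Pr\{\mathrm{Bin}(t-1,p)>\nu\}.$$
For $t>t_0$ the binomial mean is at least $\Lambda$. Chebyshev's inequality gives $\omega_\nu\ge1/(2p)$ for $\nu\le\Lambda/8$. We now estimate $D_\nu=[Q^\nu K]_{ii}-[Q^\nu K]_{ij}$.

First, $D_\nu\ge0$ for $\nu\le\Gamma/4$. In this range $Q^\nu K_j$ is supported within distance $0.35\Gamma$ of $j$, where the graph is a regular tree. Its entries are therefore $F_\nu(\rho(\cdot,j))$, for a function $F_\nu$ that does not depend on $j$. If $F_\nu$ is non-increasing, laziness gives
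$$F_{\nu+1}(r)\ge\tfrac12\big(F_\nu(r)+F_\nu(r+1)\big)\ge F_{\nu+1}(r+1).$$
By induction, all these functions are non-increasing.

Second, suppose $\nu\le\Lambda/8$ and $\rho(i,j)\ge\Lambda/2$. A walk of $\nu$ steps stays within distance $\nu$ of its start, so $D_\nu\ge7/8-5/8=1/4$.

Third, $|[Q^\nu K]_{ij}-\bar k|\le(1-\gamma_0)^\nu\|K_j\|_2\le(1-\gamma_0)^\nu\Delta^{\Lambda/2}$. Consequently,
$$\sum_{\nu>\Gamma/4}|D_\nu|\le2e^{-\gamma_0\Gamma/5}/\gamma_0\le1.$$

Together these estimates give $\langle v_i(t),K_i-K_j\rangle\ge-1/p$ for all $j$, and
$$\langle v_i(t),K_i-K_j\rangle\ge\frac{\Lambda}{64p}-\frac1p\qquad\text{if }\rho(i,j)\ge\Lambda/2. \tag{9}$$
Inequality (9) also holds with $0$ in place of $K_j$, by keeping only the terms $\nu\le\Lambda/8$.

Now write $u\in\mathcal X_0$ as a convex combination of $0,K_1,\dots,K_n$, and suppose $u_i<1/4$. Columns with $\rho(i,j)<\Lambda/2$ have $i$th entry above $1/2$, so they carry less than half of the weight. Hence
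$$\langle v_i(t),K_i-u\rangle>\frac\Lambda{128p}-\frac1p\ge\frac\tau{256}.$$
This proves (H2) and the theorem. ∎

### D. Proof of Theorem 3

Let $U=\{2,\dots,n\}$ and $\pi_i=1/(n\bar\kappa)$ on $U$, with the remaining probability at node $1$. The protocol $P=(1-\gamma)I+\gamma\pi\mathbf 1^T$ is lazy, has gap $\gamma$, and has $\kappa\le\bar\kappa$. Take
$$\mathcal X_0=\mathrm{conv}\{0,e_k:k\in U\},\quad\psi_0=\tfrac12\|\cdot\|_2^2,\quad B=1,\quad\bar u=\frac{\mathbf 1}{n-1},\quad\tau=\frac{\bar\kappa}\gamma.$$

With $\chi=1-\gamma$, we have $P^s=\chi^sI+(1-\chi^s)\pi\mathbf 1^T$ and $w_i(t)=\chi^t+(1-\chi^t)n\pi_i\ge1/\bar\kappa$. For $t>t_0$, also $\chi^{t-1}\le e^{-\bar\kappa}\le1/(2\bar\kappa)$, and so $w_i(t)\le2n\pi_i$. Thus, with $s=t-1-r$,
$$(1-\chi^s)/4\le\|v_i(t,r)\|_1\le1+\bar\kappa\chi^s.$$
Summing over $r$ proves (H1).

For $i\in U$, the vector $v_i(t)$ is a non-negative multiple of $\mathbf 1$ plus $e_i$ times
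$$\frac{1-\chi^{t-1}}{\gamma w_i(t)}\ge\frac\tau4.$$
Hence $\langle v_i(t),e_i-u\rangle\ge\tau(1-u_i)/4$ on $\mathcal X_0$, which proves (H2). Lemma 3 completes the proof. ∎

## VII. Proof of Theorem 2

We use $N\ge1$ and $\sum_{t\le T}a(t)\le2R\sqrt T/(L\sqrt N)$. By (2), inequality (7) follows whenever
$$\delta(t)\le a(t)L(6N+e_t), \tag{10}$$
where $(e_t)$ is summable and depends only on $P$. If each $\delta_j(t)$ satisfies (10), the conclusion holds at each node.

### A. Parts (a) and (d)

Since $\|z_i(t)\|_*\le ntL$, replacing $w_i(t)$ by $n\pi_i$ changes $z_i(t)/w_i(t)$ by at most $Le_t$, for such a summable sequence. The change is zero if $P$ is doubly stochastic. After the replacement,
$$\frac{z_i(t)}{n\pi_i}-\bar z(t)=\sum_{s=0}^{t-2}[H_s\,g(t-1-s)]_i,\qquad H_s(i,k)=\frac{[P^s]_{ik}}{n\pi_i}-\frac1n.$$

Observe that $H_sg=A^s\xi-\mathbb E_\pi\xi$, where $\xi_k=g_k/(n\pi_k)$. If the $g_k$ lie in the unit ball of a Hilbert space, then $\|\xi\|_\pi\le\sqrt\kappa$. So (4) and (5) give
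$$\frac1n\sum_i|[H_sg]_i|\le\kappa\lambda^s. \tag{11}$$

We apply (11) in two ways. Taking $g=\mathbf 1$ and using $|H_s(i,k)|\le H_s(i,k)+2/n$ yields
$$\frac1n\sum_{i,k}|H_s(i,k)|\le2+\kappa\lambda^s.$$
Next, let $m=\min\{n,d\}$. By John's theorem, the span of $g_1,\dots,g_n$ has a Euclidean norm with $\|\cdot\|_*\le|\cdot|\le\sqrt m\|\cdot\|_*$. Therefore, whenever $\|g_k\|_*\le L$ for all $k$,
$$\frac1n\sum_i\|[H_sg]_i\|_*\le L\min\{2+\kappa\lambda^s,\ \sqrt m\,\kappa\lambda^s\}.$$
Use the first bound for $s<\lceil\ln m/\gamma\rceil$ and the second afterwards. The sum is at most $L(2\ln m+2+4\kappa)/\gamma\le6LN$. This proves (10) and part (a).

For (d), take scalar signs $g_k$. Then $|\xi_k|\le1/(n\pi^*)$, and (5) gives $|[H_sg]_j|\le\lambda^s\sqrt{\kappa/\pi_j}$. Hence
$$\sum_k|H_s(j,k)|\le\frac{\min\{2,\sqrt n\,\lambda^s\}}{n\pi^*}.$$
Splitting the sum over $s$ at $\lceil\ln n/\gamma\rceil$ proves (10) for every $\delta_j(t)$. ∎

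### B. Part (b)

Here we use the decrease of a convex potential under mixing. Set $r_i(t)=z_i(t)/w_i(t)$ and
$$V_t(z)=\varphi_{a(t)}(z)+\langle z,x^*\rangle+\frac{R^2}{a(t)},\qquad\Phi(t)=\frac1n\sum_iw_i(t)V_t(r_i(t)).$$
Then $V_t\ge0$ and $\Phi(1)\le R^2/a(1)$. Since $\psi\ge0$, we also have $V_{t+1}\le V_t+R^2d_t$, where $d_t=1/a(t+1)-1/a(t)$.

Fix $t$, omit it from the notation, and put $w'=w(t+1)$. Define
$$\tilde r_i=\frac1{w_i'}\sum_jp_{ij}w_jr_j,\qquad\tilde x_i=\Pi(\tilde r_i,a),\qquad J=\frac1n\sum_{i,j}p_{ij}w_j|\Psi(x_j)-\Psi(\tilde x_i)|^2.$$
Apply Definition 1 with $z=\tilde r_i$ and $z'=r_j$, multiply by $p_{ij}w_j/n$, and sum. The linear terms cancel, leaving
$$\Phi(t)\ge\frac1n\sum_iw_i'V_t(\tilde r_i)+\frac{\beta J}{2a}.$$
Because $r_i(t+1)=\tilde r_i+g_i/w_i'$, the upper bound in (3) now gives
$$\frac1n\sum_i\langle g_i,\tilde x_i-x^*\rangle+\frac{\beta J}{2a}\le\Phi(t)-\Phi(t+1)+R^2d_t+\frac{aL^2}{2n}\sum_i\frac1{w_i'}. \tag{12}$$

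Convexity and Lipschitz continuity give
$$\frac1n\sum_jf(x_j)-f(x^*)\le\frac1n\sum_i\langle g_i,\tilde x_i-x^*\rangle+LY, \tag{13}$$
where
$$Y=\frac1n\sum_i\|x_i-\tilde x_i\|+\frac1{n^2}\sum_{i,j}\|x_i-x_j\|.$$

Choose $t_P$ so that $w_i(t)\ge n\pi_i/2$ for all $i$ and all $t\ge t_P$. For such $t$, the diagonal terms of $J$ and laziness give
$$\|\Psi(x)-\Psi(\tilde x)\|_\pi^2\le4J.$$
Inserting $\Psi(\tilde x_i)$ between $\Psi(x_i)$ and $\Psi(x_j)$ then gives $\mathcal E(\Psi(x))\le2J+4J$. The definition of $\gamma$, applied coordinatewise, yields $\mathrm{Var}_\pi(\Psi(x))\le6J/\gamma$. By (4),
$$LY\le L\big(2\sqrt{\kappa J}+2\sqrt{6\kappa J/\gamma}\big)\le7L\sqrt{\kappa J/\gamma}\le\frac{\beta J}{2a}+\frac{49}2aL^2N.$$

The last term of (12) is at most $aL^2\kappa$. Thus, for $t\ge t_P$, the left side of (13) is at most
$$\Phi(t)-\Phi(t+1)+R^2d_t+26a(t)L^2N.$$

For $t<t_P$, the dual norms of $r_i/L$ and $\tilde r_i/L$, and the numbers $1/w_i'$, are bounded in terms of $P$. These times therefore contribute an additional total of at most $K_PRL$. If $P$ is doubly stochastic, we take $t_P=1$.

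Finally, set $a(T+1)=a(T)$, which does not affect the outputs. Summing over $t\le T$ and using convexity gives (7). ∎

### C. Part (c)

One step of the lazy walk resamples a uniformly chosen coordinate. Let $S$ be the set of coordinates not chosen in $s$ steps, so that $\mathbb E|S|=k\lambda^{2s}$. For a function $\zeta$ on the cube, let $\zeta_S$ be its conditional expectation given the coordinates in $S$. Then $P^s\zeta=\mathbb E_S\,\zeta_S$.

Suppose $\zeta$ has mean zero and $\|\zeta(i)\|_*\le2L$ for all $i$. We claim that, for every $z$ and every real $\mu$,
$$\frac1n\sum_i\varphi_a\big(z+\mu[P^s\zeta](i)\big)-\varphi_a(z)\le4a\mu^2L^2\lambda^{2s}. \tag{14}$$

By Jensen's inequality we may condition on $|S|=j$. The case $j=0$ contributes zero. Otherwise, let $m=\lfloor k/j\rfloor$, and choose disjoint $j$-element sets $S_1,\dots,S_m$ uniformly at random. Then
$$\mathbb E[\zeta_S\mid |S|=j]=\mathbb E\,\frac1m\sum_{l=1}^m\zeta_{S_l}.$$
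For fixed sets and a uniform node $i$, the vectors $\zeta_{S_l}(i)$ are independent and centered, with dual norm at most $2L$. Apply Jensen's inequality again, and add these vectors one at a time using the upper bound in (3). The increase in $\varphi_a$ is at most
$$m\cdot\frac a2\Big(\frac{2\mu L}m\Big)^2\le4a\mu^2L^2\,\frac jk.$$
Averaging over $j$ proves (14).

Now $z(t)-\bar z(t)=\sum_sP^s\zeta^{(s)}$, where $\zeta^{(s)}$ is $g(t-1-s)$ minus its mean, and is zero for $s>t-2$. Write this sum as a convex combination with weights $\alpha_s=(1-\lambda)\lambda^s$, and apply (14) with $\mu=1/\alpha_s$ and $a=a(t)$. Together with the lower bound in (3), this gives
$$\frac{\delta(t)^2}{2a}\le\frac1n\sum_i\varphi_a(z_i(t))-\varphi_a(\bar z(t))\le4aL^2\sum_s\frac{\lambda^{2s}}{\alpha_s}\le\frac{16aL^2}{\gamma^2}.$$
Hence $\delta(t)\le6a(t)L/\gamma$, which is (10). ∎

## VIII. Conclusions and Future Work

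For fixed lazy protocols, the optimal network factor for the node-averaged error of PS-DDA has order $(\kappa+\log n)/\gamma$ in terms of these parameters. The logarithm comes from the interaction between the network and the proximal function. Hilbertian proximal functions avoid it on every lazy protocol, and hypercubes avoid it for every proximal function. On expanders of logarithmic girth it can affect all nodes at once and survive exact averaging.

The lower bounds concern the iteration (1), not all distributed algorithms. The hard proximal function is defined variationally and is scaled with the horizon, and we do not claim that it can be evaluated efficiently. It remains open whether an efficiently computable example exists. It is also open whether some family of bounded-degree networks has a factor independent of $n$ in every geometry.

## Appendix

We prove Lemma 1. Let $J$ be a node attaining the maximum, chosen as a function of all the signs, and put $W=\mathbb E\sum_t\alpha_t^2$. We approximate the sequence $K(k_t,J)$ at successive accuracies, using a limited amount of information about $J$ at each.

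*Predictions from advice.* Fix $l\ge1$ and $\delta=2^{-l}$. An advice sequence has entries $y_t\in\{0,\delta,2\delta,\dots,1\}$. Let $S_0$ contain all nodes, and define
$$S_t=\{j\in S_{t-1}:K(k_t,j)\ge y_t\},\qquad F_l(t)=\min_{j\in S_t}K(k_t,j),$$
with $F_l(t)=0$ if $S_t$ is empty. Thus $F_l(t)$ depends only on $y_1,\dots,y_t$ and $\epsilon_1,\dots,\epsilon_{t-1}$.

Given all the signs, generate the advice in order. Call $t$ a *mistake* if
$$K(k_t,J)-\min_{j\in S_{t-1}}K(k_t,j)>2\delta.$$
At a mistake, with probability $q_t=\min\{1,\alpha_t^2/\delta^3\}$, let $y_t$ be $K(k_t,J)$ rounded down to a multiple of $\delta$. This value is positive. In all other cases let $y_t=0$. Then $J\in S_t$ for all $t$.

*At most $3/\delta$ entries are nonzero.* After the first nonzero entry, $S_t$ has diameter at most $2\Lambda$. Consider a later nonzero entry, and write $k=k_t$. Some $j^*\in S_{t-1}$ has $K(k,j^*)<y_t-\delta$, and hence
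$$\rho(k,j^*)>\Lambda(1-y_t+\delta).$$
Any $j,j'\in S_t$ are within distance $\Lambda(1-y_t)$ of $k$.

The nodes $j,j',j^*,k$ all lie within distance $2\Lambda$ of $J$. Since the girth exceeds $8\Lambda$, that ball is a tree whose distances agree with $\rho$. The four-point inequality for trees gives
$$\begin{aligned}\rho(j,j')+\rho(k,j^*)&\le\max\{\rho(j,k)+\rho(j',j^*),\ \rho(j',k)+\rho(j,j^*)\}\\&\le\Lambda(1-y_t)+\operatorname{diam}S_{t-1}.\end{aligned}$$
Thus the diameter drops by at least $\delta\Lambda$. The number of nonzero entries is at most $1+2/\delta\le3/\delta$.

*Accuracy.* We have $|K(k_t,J)-F_l(t)|\le2\delta$, except at mistakes with $y_t=0$, where the difference is at most $1$. Since $\alpha_t^2(1-q_t)\le\delta^3q_t$, the expected sum of $\alpha_t^2$ over those exceptional times is at most $\delta^3\cdot3/\delta$. Therefore
$$\mathbb E\sum_t\alpha_t^2\big(K(k_t,J)-F_l(t)\big)^2\le4\delta^2(1+W). \tag{15}$$
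This also holds for $l=0$, with $F_0=0$ and no advice.

*A reference law.* Define a second joint law of signs and advice, sequentially in $t$. With probability $p_t=\frac12\min\{1,\alpha_t^2\}$, choose $y_t$ uniformly from its $1/\delta$ nonzero values, and otherwise set $y_t=0$. Then draw a fresh uniform sign $\epsilon_t$.

The signs have the same distribution under both laws. In the likelihood ratio of the actual law to the reference law, a nonzero entry contributes $q_t/(p_t\delta)\le2/\delta^4$. A zero entry contributes at most $1/(1-p_t)\le e^{\alpha_t^2}$. The relative entropy is consequently at most
$$\frac3\delta\ln\frac2{\delta^4}+W\le\frac{11l}\delta+W.$$

*Chaining.* Under each law, generate different levels independently given the signs. For levels $l$ and $l-1$ together, the relative entropy is at most $22l/\delta+2W$. Put
$$M_l=\sum_t\epsilon_t\alpha_t\big(F_l(t)-F_{l-1}(t)\big),\qquad Z_l=\sum_t\alpha_t^2\big(F_l(t)-F_{l-1}(t)\big)^2.$$
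By (15), $\mathbb EZ_l\le40\delta^2(1+W)$.

Under the reference law, the coefficient of $\epsilon_t$ in $M_l$ is determined before $\epsilon_t$ is drawn. The inequality $\cosh x\le e^{x^2/2}$ therefore gives, for every $\mu>0$,
$$\mathbb E_{\rm ref}\exp\big(\mu|M_l|-\mu^2Z_l/2\big)\le2.$$
Apply the entropy inequality $\mathbb EX\le\ln\mathbb E_{\rm ref}e^X+\mathrm{KL}(\text{actual}\,\|\,\text{reference})$ to this exponent, with $\mu=\delta^{-3/2}$. We obtain
$$\mathbb E|M_l|\le20\delta^{1/2}(1+W)+\delta^{3/2}\Big(\ln2+\frac{22l}\delta+2W\Big)\le45\,l\,2^{-l/2}(1+W).$$

The number of signs is finite, so (15) shows that $\sum_{l\ge1}M_l$ converges in mean to $\sum_t\epsilon_t\alpha_tK(k_t,J)$. Lemma 1 follows with $C_0=45\sum_{l\ge1}l\,2^{-l/2}$. ∎
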